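\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dintervals}{{\mathcal{I}(d)}}
\newcommand{\dist}{{\mathrm{dist}}}
\newcommand{\runs}{{\mathrm{runs}}}
\newcommand{\opt}{{\mathrm{opt}}}
\newcommand{\calD}{{\mathcal{D}}}
\newcommand{\E}{{\mathbb{E}}}

\title{Active Tolerant Testing of Unions of Intervals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{BH18} that the distance from a
target function to the class of unions of $d$ intervals can be estimated, under
any unknown distribution, with a number of label queries independent of $d$.
The algorithm sorts an unlabeled sample, cuts it into blocks, labels a few
random blocks, and reports the least error achievable on them with their
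proportional share of the $d$ intervals. Its analysis rests on an averaging
argument and Hoeffding's inequality, and needs no bi-criteria approximation.
The bounds also improve: for additive error $\epsilon$, we use
$O(\frac{1}{\epsilon^5})$ queries on $O(\frac{d}{\epsilon^2})$ unlabeled
examples, compared with the original
$O(\frac{1}{\epsilon^6}\log\frac{1}{\epsilon})$ and
$O(\frac{d}{\epsilon^2}\log\frac{1}{\epsilon})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Imagine that you hold many measurements, each a single real number, whose labels
must be bought one at a time. You plan to fit a classifier that is positive on
at most $d$ intervals, and the bill for learning it will grow linearly with $d$.
How much does it cost just to find out whether any such classifier is accurate?

\paragraph{Tolerant testing:}
\citet{BH18} proved that the cost need not depend on $d$. They estimate the
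error of the best union of $d$ intervals to within $\pm\epsilon$ by querying
$O(\frac{1}{\epsilon^6}\log\frac{1}{\epsilon})$ labels in a pool of
$O(\frac{d}{\epsilon^2}\log\frac{1}{\epsilon})$ unlabeled examples, whatever the
data distribution. This is the main theorem of their paper, and our purpose is
to prove it more simply.

\paragraph{The shared budget:}
Their plan, which we follow, is to cut the line into blocks of equal mass and to
examine only a few random blocks. The obstacle is that all blocks draw on one
budget of $d$ intervals. The best classifier may spend this budget very
unevenly, so the sampled blocks may deserve much more or much less than their
proportional share. Blum and Hu cap the number of intervals per block, give the
sample slightly more than its share, and show in each direction that the number
of intervals it deserves is concentrated. The outcome is a bi-criteria estimate,
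comparing budgets $d$ and $(1+\mu)d$, and a further argument removes $\mu$.

We give the sample \emph{exactly} its share and impose no cap. Two observations
then suffice. First, solutions for disjoint samples can be glued into a global
solution that respects the budget, so the estimate is not too low on average.
Second, erasing the best classifier on its busiest blocks saves enough intervals
to pay for the fluctuation on all the other blocks, so the estimate is rarely
much too high. An estimate with both properties is accurate.

\section{Our Results}
\label{sec:results}
We show (Theorem \ref{thm:main}) that $O(\frac{1}{\epsilon^5})$ non-adaptive
label queries on $O(\frac{d}{\epsilon^2})$ unlabeled examples suffice to
estimate the distance to unions of $d$ intervals within $\pm\epsilon$. The
distribution is arbitrary and unknown, and may have atoms.

The two observations above become Lemmas \ref{lm:glue} and \ref{lm:erase}.
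Together they give the Sampling Lemma (Lemma \ref{lm:sampling}), a statement
about binary strings, and the theorem follows by applying it to the labels of
the sorted sample. Compared with the original proof, we dispense with truncated
concept classes, the bi-criteria guarantee and its removal, the agnostic learner
run on the sampled blocks, and the transformation to the uniform distribution on
$[0,1]$. We rely only on the two textbook facts in Section \ref{subsec:tools},
versions of which the original proof also uses.

\section{Preliminaries and Related Work}
\label{sec:preli}

\subsection{Distance Approximation in the Active Model}
Let $\calD$ be a distribution on $\mathbb{R}$. For measurable
$f,g:\mathbb{R}\to\{0,1\}$, write
$\dist_\calD(f,g)=\Pr_{x\sim\calD}[f(x)\neq g(x)]$. For a positive integer $d$,
let $\dintervals$ consist of the indicator functions of unions of at most $d$
intervals,\footnote{A non-integer $d$ can be rounded down. If this gives $0$,
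only the zero function remains, and the average of $O(\frac{1}{\epsilon^2})$
random labels solves the problem.} and let
$\dist_\calD(f,\dintervals)=\inf_{g\in\dintervals}\dist_\calD(f,g)$.

An algorithm with \emph{active access} to $f$ \citep{BBBY12} receives
independent unlabeled examples from $\calD$ and may ask for the value of $f$ at
any of them, but nowhere else. It solves \emph{distance approximation}
\citep{PRR06} if its output differs from $\dist_\calD(f,\dintervals)$ by less
than $\epsilon$ with probability at least $\frac23$. This implies both of the
one-sided guarantees by which \citet{BH18} define the task. Comparing the output
with a threshold gives a tolerant tester.

\subsection{Earlier Work on Intervals and on Sampling with a Budget}
Testing unions of intervals goes back to \citet{KR00}, who gave a bi-criteria
tester. \citet{BBBY12} solved the non-tolerant problem in the active model with
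$O(\frac{1}{\epsilon^4})$ queries, and \citet{CFHS26} recently extended their
method to distribution-robust testing. \citet{CGGKW16} studied the closely
related $k$-monotone functions; the query complexity of their tolerant testers
grows with $k$. \citet{BBG20} estimated the distance to Lipschitz functions by
learning on separate pieces of the line, which in that setting share no budget.

The closest work is that of \citet{BH18}, and we know of no earlier
simplification of their proof. From it we take the passage to the empirical
distribution, the use of random blocks with a pooled budget, and the idea of
erasing blocks that contain many intervals. They erase the blocks above a fixed
cap in order to bound the remaining counts. We erase a fixed fraction of the
blocks, and also make use of the intervals saved. Our gluing argument replaces
their argument that splices one sampled solution into a near-optimal global one.

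Related ideas appear elsewhere. \citet{KRTV14} analyze a packing program on a
random subset of requests, with proportionally scaled capacities, by restricting
a global optimum and summing tail bounds; their estimate needs each demand to be
small relative to the capacity. Setting aside the largest items to make room for
the rest is familiar from linear grouping in bin packing \citep{FL81}.

\subsection{Strings and Runs}
For binary strings $w,v$ of equal length, $\dist(w,v)$ is the fraction of
positions where they differ. A \emph{run} is a maximal stretch of consecutive
ones, and $\runs(v)$ is the number of runs of $v$. We write
\[
\opt_d(w)=\min\{\dist(w,v):\runs(v)\leq d\}.
\]
One cut splits at most one run. Hence, if $v$ is the concatenation of strings
$v_1,\ldots,v_m$, then
\begin{equation}
\label{eq:cut}
\runs(v)\leq\sum_{i=1}^m\runs(v_i)\leq\runs(v)+m.
\end{equation}

\subsection{Two Standard Facts}
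\label{subsec:tools}
\paragraph{Hoeffding's inequality} \citep[Theorem 1 and Section 6]{H63}.
Let $\tau,\delta>0$, let $a_1,\ldots,a_m\in[0,\tau]$ have average $\bar a$, and
let $S$ be a uniformly random $s$-element subset of $[m]=\{1,\ldots,m\}$. Then
$\Pr[\frac1s\sum_{i\in S}a_i>\bar a+\delta\tau]\leq e^{-2\delta^2s}$.

\paragraph{Uniform convergence} (\citealp{T94}; see
\citealp[Theorem 6.8]{SB14}). Since $\dintervals$ has VC-dimension $2d$, there
is an integer $N_0=N_0(d,\epsilon)=O(\frac{d}{\epsilon^2})$ such that the
following holds for all $\calD$, $f$ and $N\geq N_0$. If $\widehat\calD$ is the
empirical distribution of $N$ independent examples from $\calD$, then with
probability at least $\frac56$, every $g\in\dintervals$ satisfies
$|\dist_{\widehat\calD}(f,g)-\dist_\calD(f,g)|\leq\frac\epsilon2$.

\section{The Sampling Lemma}
\label{sec:sampling}

\begin{lemma}[Sampling Lemma]
\label{lm:sampling}
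Let $t$ be a positive integer and $s=t^2$. Suppose a binary string $w$ is cut
into blocks $w_1,\ldots,w_m$ of equal length, where $s$ divides $m$ and
$\lambda:=\frac dm\geq t$. For an $s$-element set $S\subseteq[m]$, define
\begin{equation}
\label{eq:estimator}
\hat\alpha(S)=\min\left\{\frac1s\sum_{i\in S}\dist(w_i,v_i)\;:\;
\frac1s\sum_{i\in S}\runs(v_i)\leq\lambda\right\},
\end{equation}
where each $v_i$ ranges over binary strings of the same length as $w_i$. Let
$\alpha=\opt_d(w)$. If $S$ is uniformly random, then
$\E|\hat\alpha(S)-\alpha|\leq\frac8t$.
\end{lemma}

Note that $\hat\alpha(S)$ depends only on the blocks indexed by $S$, and that it
is well defined because all-zero strings are feasible. We deduce the lemma from
two one-sided bounds, both under the same hypotheses.

\begin{lemma}
\label{lm:glue}
$\E[\hat\alpha(S)]\geq\alpha$.
\end{lemma}

\begin{lemma}
\label{lm:erase}
$\Pr[\hat\alpha(S)>\alpha+\frac{3j}{t}]\leq2e^{-2j^2}$ for every positive
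integer $j$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:sampling}]
Let $Z=\hat\alpha(S)-\alpha$ and $Z^+=\max\{Z,0\}$. Rounding $Z^+$ up to a
multiple of $\frac3t$ and using Lemma \ref{lm:erase}, we get
\[
\E[Z^+]\leq\frac3t\sum_{j\geq0}\Pr\Big[Z>\frac{3j}{t}\Big]
\leq\frac3t\Big(1+2\sum_{j\geq1}e^{-2j^2}\Big)
\leq\frac3t\Big(1+\frac{2}{e^2-1}\Big)\leq\frac4t.
\]
Lemma \ref{lm:glue} says that $\E[Z]\geq0$, so
$\E|Z|=2\E[Z^+]-\E[Z]\leq\frac8t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:glue}]
Partition $[m]$ uniformly at random into sets $S_1,\ldots,S_{m/s}$ of size $s$.
Solve \eqref{eq:estimator} for each set, and concatenate the resulting blocks in
their original order to form a string $v$. By \eqref{eq:cut},
$\runs(v)\leq\frac ms\cdot\lambda s=d$. Therefore
\[
\alpha\leq\dist(w,v)=\frac sm\sum_{k=1}^{m/s}\hat\alpha(S_k).
\]
Each $S_k$ has the same distribution as $S$, so taking expectations proves the
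claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:erase}]
Put $\delta=\frac jt$, so that $\delta^2s=j^2$, $\delta\lambda\geq1$, and
$\delta m$ is an integer. Since $\hat\alpha(S)\leq1$, we may assume
$\delta<\frac13$. Take a string with at most $d$ runs at distance $\alpha$ from
$w$, and cut it into blocks in the same way as $w$. By \eqref{eq:cut}, these
blocks have at most $\lambda+1$ runs on average. Erase (set to all zeros) the
$2\delta m$ blocks with the most runs, breaking ties arbitrarily, and call the
resulting blocks $v_1,\ldots,v_m$. We use $(v_i)_{i\in S}$ as a candidate in
\eqref{eq:estimator}.

\emph{Error.} The average of $\dist(w_i,v_i)$ over $[m]$ is at most
$\alpha+2\delta$. By Hoeffding's inequality, the average over $S$ exceeds
$\alpha+3\delta$ with probability at most $e^{-2j^2}$.

\emph{Feasibility.} Let $\tau=\max_{i\in[m]}\runs(v_i)$. If $\tau\leq\lambda$,
the candidate is feasible for every $S$. Otherwise $\delta\tau\geq1$. Each
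erased block had at least $\tau$ runs, so
\[
\frac1m\sum_{i=1}^m\runs(v_i)\leq\lambda+1-2\delta\tau\leq\lambda-\delta\tau.
\]
All the counts lie in $[0,\tau]$. By Hoeffding's inequality, their average over
$S$ exceeds $\lambda$ with probability at most $e^{-2j^2}$.

Outside these two events, $\hat\alpha(S)\leq\alpha+3\delta$.
\end{proof}

\section{Distance Approximation for Unions of Intervals}
\label{sec:interval}

\begin{theorem}[main theorem]
\label{thm:main}
There is an algorithm that, given $d$, $\epsilon\in(0,\frac12)$ and active
access to $f:\mathbb{R}\to\{0,1\}$ under an arbitrary unknown distribution
$\calD$, makes $O(\frac{1}{\epsilon^5})$ non-adaptive label queries on
$O(\frac{d}{\epsilon^2})$ unlabeled examples, and outputs $\hat\alpha$ with
\[
\Pr\big[\,|\hat\alpha-\dist_\calD(f,\dintervals)|<\epsilon\,\big]\geq\frac23.
\]
\end{theorem}

To apply the Sampling Lemma, we need only check that intervals on a sample
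correspond to runs in a string, even when some examples coincide.

\subsection{Relationship between Intervals and Runs}

\begin{lemma}
\label{lm:string}
Let $\widehat\calD$ be the empirical distribution of $x_1\leq\cdots\leq x_N$,
and let $w$ be the string $f(x_1)\cdots f(x_N)$. Then
$\dist_{\widehat\calD}(f,\dintervals)=\opt_d(w)$.
\end{lemma}

\begin{proof}
For $g\in\dintervals$, the string $g(x_1)\cdots g(x_N)$ has at most $d$ runs,
which gives ``$\geq$''. Conversely, let $v$ attain $\opt_d(w)$. On a stretch of
equal examples, $w$ is constant. So is $v$: if it used both bits there,
overwriting the stretch with the bit of $w$ would lower the distance without
increasing the number of runs. Hence the intervals $[x_a,x_b]$, one for each run
$a,\ldots,b$ of $v$, define a function in $\dintervals$ that labels the sample
by $v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $t=\lceil\frac{96}{\epsilon}\rceil$. The algorithm draws $N\geq N_0$
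unlabeled examples, with $N$ specified below, and sorts them. Let $w$ be the
string of their labels in sorted order, and let $\alpha=\opt_d(w)$. By Lemma
\ref{lm:string} and uniform convergence,
$|\alpha-\dist_\calD(f,\dintervals)|\leq\frac\epsilon2$ with probability at
least $\frac56$. It therefore suffices, for every fixed sample, to output
$\hat\alpha$ with $\Pr[|\hat\alpha-\alpha|\geq\frac\epsilon2]\leq\frac16$.

If $d<t^3$, take $N=N_0$, query every label, and output $\alpha$ itself.

If $d\geq t^3$, put $m=t^2\lfloor d/t^3\rfloor$, so that $t\leq\frac dm\leq2t$,
and let $N$ be the least multiple of $m$ that is at least $N_0$. Cut the sorted
sample into $m$ blocks of equal length. Choose a uniformly random set $S$ of
$t^2$ blocks, query their $t^2N/m$ labels, and output $\hat\alpha(S)$. The
Sampling Lemma and Markov's inequality give
\[
\Pr\Big[|\hat\alpha(S)-\alpha|\geq\frac\epsilon2\Big]
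\leq\frac{16}{\epsilon t}\leq\frac16.
\]

In both cases $N\leq N_0+d=O(\frac{d}{\epsilon^2})$, the queries are chosen
before any label is seen, and their number is at most
$2t^3N/d=O(\frac{1}{\epsilon^5})$.\qed

\medskip
The sharp form of uniform convergence serves only to remove a logarithm. With
the classical Vapnik--Chervonenkis bound
$N_0=O(\frac{d}{\epsilon^2}\log\frac1\epsilon)$, which is the one used by
\citet{BH18}, the same proof gives $O(\frac{1}{\epsilon^5}\log\frac1\epsilon)$
queries on $O(\frac{d}{\epsilon^2}\log\frac1\epsilon)$ unlabeled examples. This
already implies their theorem.

\end{document}
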